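# Reverse Inequalities for the Kubo–Nagaoka Bound on Classical and Classical-Quantum Multiple Access Channels and Their Applications

Claude

*Autonomous unpublished manuscript*

**Summary.** The fundamental inequality of Kubo and Nagaoka bounds the probability of correct decoding on a multiple access channel (MAC). We ask by what factor it can overestimate that probability. We consider finite alphabets and finite-dimensional outputs, optimize the bound over unnormalized auxiliary operators, and maximize it over independent inputs. For classical MACs with two senders, we show that some code of the same size attains a fraction $(1-1/e)^2$ of the bound, and that this constant is optimal. For classical-quantum MACs with $k$ senders, some code attains a fraction $2^{-k}$, whatever the dimension. This constant is optimal as a guarantee for all pairwise independent random codes; for optimal codes it cannot be raised above $(1-1/e)^k$. As applications, we bound the gain from non-signaling assistance with independent inputs and obtain a general formula for the correct-decoding exponent of two-sender channel sequences.

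## 1. Introduction

Converse theorems for general MACs start from one-shot inequalities. Han [1] gave such an inequality, Yagi and Oohama tightened it (see [2]), and Kubo and Nagaoka [2] derived both from a fundamental inequality which also holds for quantum outputs. Kubo and Nagaoka have recently shown that the resulting outer bound on the $\varepsilon$-capacity region is tight [3]. Their direct part lowers the rates by $\delta$ and pays an additive term $13e^{-n\delta/2}$. Other one-shot direct results are given in [4], [5], [6]. To our knowledge, none of these bounds the *ratio* between the converse and the optimal success probability at equal code sizes. That ratio is the relevant measure of tightness when the success probability is small.

Let $\mathcal X_1,\dots,\mathcal X_k$ be finite sets and $\mathcal H$ a finite-dimensional Hilbert space. A classical-quantum MAC (a quantum MAC, for short) assigns a state $W_x$ on $\mathcal H$ to each $x=(x_1,\dots,x_k)$. It is classical if $W_x=\sum_yW(y|x)|y\rangle\langle y|$ in a fixed basis. For $S\subset[k]=\{1,\dots,k\}$ we write $x_S=(x_i)_{i\in S}$. For a tuple $N$ of numbers we write $N_S=\prod_{i\in S}N_i$, with $N_\emptyset=1$. We use two settings.

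- **Setting 1 (fixed codes).** Sender $i$ has codewords $x_i(m_i)$, $1\le m_i\le N_i$. A POVM $\{Y_m\}$ succeeds with probability
$$
\frac1{N_{[k]}}\sum_m\operatorname{Tr}[W_{x(m)}Y_m].\tag{1}
$$
The maximum of (1) over codebooks and POVMs is denoted by $\mathrm{Pc}(N)$. By linearity, stochastic encoders do not increase it.

- **Setting 2 (random codes).** The $k$ codebooks are independent, and each codeword $X_i(m_i)$ has distribution $p_i$. The code is *i.i.d.* if the codewords within each codebook are independent, and *pairwise independent* if any two of them are. Its success probability $\overline{\mathrm{Pc}}$ is the expectation of (1), with the best POVM for each realization. Thus $\overline{\mathrm{Pc}}\le\mathrm{Pc}(N)$.

Let $X$ have distribution $p=p_1\times\dots\times p_k$. For real $M_1,\dots,M_k\ge1$, define
$$
B(M|p):=\inf_\tau\Bigl\{\sum_{S\ne\emptyset}\frac{\mathbb E\operatorname{Tr}\tau^S_{X_{S^c}}}{M_S}+\mathbb E\operatorname{Tr}[(W_X-\tau_X)_+]\Bigr\},\qquad
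\tau_x:=\sum_{S\neq\emptyset}\tau^S_{x_{S^c}},\tag{2}
$$
where the $\tau^S_{x_{S^c}}$ are positive semidefinite operators. Put $B(M):=\sup_pB(M|p)$, the supremum being over product distributions.

For $k=2$ and $\tau_x=\gamma_1\sigma_{x_2}+\gamma_2\sigma_{x_1}+\gamma_3\sigma$, the expression in braces is the bound of [2, Corollary 7]. We have dropped the normalization and the side conditions on the $\sigma$'s, which are not needed for the inequality $\mathrm{Pc}(M)\le B(M)$. Bounds of this type are exact when $p$ comes from a given codebook [7], [8]. The loss arises on passing to arbitrary $p$, which is the step that makes the bound independent of the code. Our question is how small $\mathrm{Pc}(M)/B(M)$ can be.

For one sender and a classical output, $B$ is the linear program of Matthews [9], and Barman and Fawzi [10] proved that the answer is $1-1/e$. For one sender and a quantum output, the multiplicative guarantees in [11], [12] deteriorate with the dimension. For classical MACs, Fawzi and Fermé [13] compared unassisted codes with codes using separate non-signaling boxes. Their comparison concerns the average of the two individual success probabilities, not the probability that both messages are decoded. They also gave a $(1-1/e)^2$-approximation algorithm for a different problem, coding for deterministic broadcast channels [14].

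We prove that
$$
\inf_{W,M}\frac{\mathrm{Pc}(M)}{B(M)}=\Bigl(1-\frac1e\Bigr)^2\qquad\text{for classical MACs with two senders,}\tag{3}
$$
$$
2^{-k}\le\inf_{W,M}\frac{\mathrm{Pc}(M)}{B(M)}\le\Bigl(1-\frac1e\Bigr)^k\qquad\text{for quantum MACs with $k$ senders,}\tag{4}
$$
where $M$ ranges over tuples of positive integers. A single-sender theorem cannot simply be applied to each sender in turn. Once one codebook is drawn, the constraints needed for the other senders hold only on average over that codebook.

In Section 2 we rewrite (2) as a testing problem. We prove (3) in Section 3 and (4) in Section 4. In Section 5 we show that the normalized two-sender bounds of [2], once optimized, are also tight up to a constant, and we treat non-signaling codes. Section 6 gives an application to the information-spectrum setting, and Section 7 states what remains open.

## 2. The fundamental inequality as a testing problem

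Letters with $p_i(x_i)=0$ are discarded throughout. For a function of $x$, let $E_S$ denote the average over $x_S$ with respect to $\prod_{i\in S}p_i$, with $x_{S^c}$ fixed.

**Definition 1.** A family $T=(T_x)$ of positive semidefinite operators is an *$(M,p)$-test* if
$$
E_ST\le I/M_S\qquad\text{for all } S\subset[k]\text{ and all }x_{S^c}.\tag{5}
$$
The case $S=\emptyset$ says that $T_x\le I$. The *value* of $T$ is $\mathbb E\operatorname{Tr}[W_XT_X]$.

**Lemma 1.** *$B(M|p)$ is the largest value of an $(M,p)$-test.*

*Proof.* Since $\operatorname{Tr}A_+=\max_{0\le T\le I}\operatorname{Tr}[AT]$, we have $B(M|p)=\inf_\tau\max_{0\le T_x\le I}\mathcal L$, where
$$
\mathcal L=\mathbb E\operatorname{Tr}[W_XT_X]+\sum_{S\ne\emptyset}\mathbb E\operatorname{Tr}\bigl[\tau^S\,(I/M_S-E_ST)\bigr].\tag{6}
$$
This is affine in each argument, $\tau$ ranges over a convex set, and $T$ over a compact convex set. By the minimax theorem we may take the infimum first. The infimum is the value of $T$ if (5) holds, and $-\infty$ otherwise. ∎

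The next lemma is the argument of [2] in our notation.

**Lemma 2.** *In Setting 1, $\mathrm{Pc}(N)\le B(N)$. In Setting 2, $\overline{\mathrm{Pc}}\le B(N|p)$.*

*Proof.* From $0\le Y_m\le I$ and $\sum_{m_S}Y_m\le I$ we obtain
$$
\sum_m\operatorname{Tr}[W_{x(m)}Y_m]\le\sum_m\operatorname{Tr}[(W_{x(m)}-\tau_{x(m)})_+]+\sum_{S\ne\emptyset}\sum_{m_{S^c}}\operatorname{Tr}\tau^S_{x_{S^c}(m_{S^c})}.
$$
Divide by $N_{[k]}$. In Setting 1, let $p_i$ be the empirical distribution of the $i$th codebook. In Setting 2, take the expectation. ∎

## 3. A reverse inequality for the classical MACs

### 3.1 Two senders

We first bound the probability that a random rectangle avoids a bipartite graph. The following lemma is a weighted relative of Kahn's theorem on independent sets [15]. Its proof adapts, in continuous time, the derivation of such theorems from Finner's inequality [16], [17].

**Lemma 3.** *Let $w_i:\mathcal X_i\to(0,\infty)$ and $t:\mathcal X_1\times\mathcal X_2\to[0,1]$ satisfy*
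$$
\sum_aw_1(a)t(a,b)\le1\quad(\forall b),\qquad\sum_bw_2(b)t(a,b)\le1\quad(\forall a).\tag{7}
$$
*Put $\mu=\sum_{a,b}w_1(a)w_2(b)t(a,b)$. Let $r_i>0$ and $c_i=1-e^{-r_i}$. Form $V_i\subset\mathcal X_i$ by including each $x_i$ with probability $1-e^{-r_iw_i(x_i)}$, all choices being independent. Then*
$$
\Pr\{t=0\text{ on }V_1\times V_2\}\le(1-c_1c_2)^\mu.\tag{8}
$$

*Proof.* Put
$$
\theta=e^{-r_2},\qquad\phi(s)=\theta+(1-\theta)e^{-s},\qquad d(b)=\sum_aw_1(a)t(a,b).
$$
Give each $a\in\mathcal X_1$ an independent Poisson clock of rate $w_1(a)$, and let $V_1$ consist of the letters whose clocks ring by time $r_1$. Let $U_s$ be the set of $b$ such that $t(a,b)>0$ for some $a$ whose clock has rung by time $s$. For $0\le s\le r_1$ and $U\subset\mathcal X_2$, define
$$
\Psi(s,U)=\prod_{b\in U}\theta^{w_2(b)}\prod_{b\notin U}\phi\bigl((r_1-s)d(b)\bigr)^{w_2(b)}.
$$
Since $\phi(0)=1$, the number $\Psi(r_1,U)$ is the probability that $V_2$ avoids $U$. Hence the left side of (8) equals $\mathbb E\,\Psi(r_1,U_{r_1})$.

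We claim that $\mathbb E\,\Psi(s,U_s)$ is nonincreasing. Write $z_b=\theta/\phi((r_1-s)d(b))\in(0,1]$. From $\phi'=\theta-\phi$ we get
$$
\partial_s\Psi=\Psi\sum_{b\notin U}w_2(b)d(b)(1-z_b).\tag{9}
$$
When the clock of $a$ rings, $\Psi$ is multiplied by
$$
\prod_{b\notin U:\,t(a,b)>0}z_b^{w_2(b)}\le\prod_{b\notin U}z_b^{w_2(b)t(a,b)}\le1-\sum_{b\notin U}w_2(b)t(a,b)(1-z_b).
$$
The last step is the weighted arithmetic-geometric mean inequality, which applies by the second condition in (7). Summing over $a$ with the rates $w_1(a)$, we see that the expected decrease due to jumps is at least (9). The claim follows from the forward equation for the finite Markov chain $U_s$.

The left side of (8) is therefore at most
$$
\Psi(0,\emptyset)=\prod_b\phi(r_1d(b))^{w_2(b)}.
$$
Since $d(b)\le1$, concavity of $u\mapsto u^{d(b)}$ gives $\phi(r_1d(b))\le\phi(r_1)^{d(b)}$. Finally, $\phi(r_1)=1-c_1c_2$ and $\sum_bw_2(b)d(b)=\mu$. ∎

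**Theorem 1.** *Let $W$ be a classical MAC with two senders. For arbitrary $M$, $N$ and $p$, the i.i.d. code with sizes $N$ and distribution $p$ satisfies*
$$
\overline{\mathrm{Pc}}\ge\frac{1-e^{-r_1}}{r_1}\cdot\frac{1-e^{-r_2}}{r_2}\,B(M|p),\qquad r_i=\frac{N_i}{M_i}.\tag{10}
$$
*In particular, $\mathrm{Pc}(M)\ge(1-1/e)^2B(M)$ for integer $M$.*

*Proof.* Let $T$ be an optimal $(M,p)$-test and put $w_i=M_ip_i$. For an output $y$ and a level $s>0$, set
$$
t_{y,s}(x)=\langle y|T_x|y\rangle\,1\{W(y|x)>s\}.
$$
By (5), this function takes values in $[0,1]$ and satisfies (7), and $\mu_{y,s}:=M_1M_2\,\mathbb E\,t_{y,s}(X)\le1$.

The $i$th codebook avoids a set $A\subset\mathcal X_i$ with probability $(1-p_i(A))^{N_i}$. This is at most $e^{-N_ip_i(A)}$, the probability that the set $V_i$ of Lemma 3 avoids $A$. Condition on the second codebook and replace the first by $V_1$. Then condition on $V_1$ and replace the second by $V_2$. Neither step decreases the probability of avoiding the support of $t_{y,s}$. Hence
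$$
\Pr\Bigl\{\max_mW(y|X(m))>s\Bigr\}\ge1-(1-c_1c_2)^{\mu_{y,s}}\ge c_1c_2\,\mu_{y,s},
$$
where the second inequality uses $\mu_{y,s}\le1$. Maximum likelihood decoding now gives
$$
\overline{\mathrm{Pc}}=\frac1{N_1N_2}\sum_y\int_0^\infty\Pr\Bigl\{\max_mW(y|X(m))>s\Bigr\}ds\ge\frac{c_1c_2}{r_1r_2}\,\mathbb E\operatorname{Tr}[W_XT_X].
$$
Lemma 1 completes the proof. ∎

### 3.2 Optimality of the constant

The worst two-sender channels need no interaction between the senders. It suffices to place the example of Barman and Fawzi [10] side by side.

**Theorem 2.** *For every $k$, all integers $M_i\ge2$ and $N_i\ge1$, and every $\varepsilon>0$, there is a classical MAC with $B(M)=1$ and*
$$
\mathrm{Pc}(N)\le\prod_{i=1}^k\frac{M_i}{N_i}\Bigl(1-\bigl(1-\tfrac1{M_i}\bigr)^{N_i}\Bigr)+\varepsilon.\tag{11}
$$

*Proof.* Let $|\mathcal X_i|=LM_i$. The output is $y=(y_1,\dots,y_k)$, where $y_i$ is a uniformly random $L$-element subset of $\mathcal X_i$ containing $x_i$, drawn independently for each $i$. For uniform $p$, the diagonal operators with entries $\prod_i1\{x_i\in y_i\}$ form an $(M,p)$-test of value 1. Thus $B(M)=1$.

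Consider codebooks $\mathcal C_i$ with $|\mathcal C_i|\le N_i$. Since $\binom{LM_i}{L}=M_i\binom{LM_i-1}{L-1}$, maximum likelihood decoding succeeds with probability $\prod_i(M_i/N_i)(1-q_i)$. Here $q_i$ is the fraction of $L$-element subsets that avoid $\mathcal C_i$. For large $L$,
$$
q_i\ge\prod_{j=0}^{N_i-1}\Bigl(1-\frac{L}{LM_i-j}\Bigr),
$$
and the right side tends to $(1-1/M_i)^{N_i}$ as $L\to\infty$. ∎

Letting $M_i\to\infty$ with $N_i/M_i\to r_i$ shows that the coefficient in (10) is asymptotically optimal for every $(r_1,r_2)$. The choice $N=M$ proves (3) and the upper bound in (4).

## 4. A reverse inequality for the quantum MACs

We now allow quantum outputs and any number of senders. Fix $M$ and a pairwise independent code with sizes $N$ and distribution $p$. Put
$$
\kappa_S=\prod_{i\in S}\Bigl(1+\frac{N_i-1}{M_i}\Bigr),\qquad\kappa=\kappa_{[k]}.
$$

If the $T_x$ commute, one can decode to $m$ with probability proportional to $T_{X(m)}$. Jensen's inequality then gives a fraction $1/\kappa$ of the value of $T$, in the manner of Yassaee, Aref and Gohari [18]. In general we work with square roots of the decoding operators and prescribe their conditional means exactly. To do so we construct an approximate solution and correct it repeatedly. This scheme comes from proofs of noncommutative Khintchine inequalities, in particular that of Haagerup and Musat [19]. The estimate needed here is that one correction halves the residual with respect to all $2^k$ constraints in (5) at once.

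Call a family $v=(v_x)$ of operators on $\mathcal H$ *admissible* if $(v_xv_x^*)$ is an $(M,p)$-test. For operators $u=(u_m)$ depending on the realized codebooks, define
$$
\Phi(u)_x=\frac1{N_{[k]}}\sum_m\mathbb E[u_m\mid X(m)=x].
$$

**Lemma 4.** *For every admissible $v$ there is $u$ such that $\sum_mu_mu_m^*\le I$ for every realization and $\Phi(u)=v/\sqrt\kappa$.*

*Proof.* **Step 1: an approximate solution.** Define
$$
G=\sum_mv_{X(m)}v_{X(m)}^*,\qquad R=G(\kappa I+G)^{-1},\qquad u_m[v]=2\sqrt\kappa\,(\kappa I+G)^{-1}v_{X(m)}.
$$
The scalar inequality $4\kappa g\le(\kappa+g)^2$ gives
$$
\sum_mu_m[v]\,u_m[v]^*\le I,\qquad R^2\le\frac G{4\kappa}.\tag{12}
$$
Since $u_m[v]=2\kappa^{-1/2}(I-R)v_{X(m)}$, we have
$$
\Phi(u[v])=\frac{2v-v'}{\sqrt\kappa},\qquad v'_x:=\frac2{N_{[k]}}\sum_m\mathbb E[Rv_{X(m)}\mid X(m)=x].\tag{13}
$$

**Step 2: $v'$ is admissible.** Fix $S\subset[k]$, $x_{S^c}$ and a unit vector $\xi$. As functions of $x_S$, put
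$$
\eta(x_S)=(v'_x)^*\xi,\qquad h(x_S)=v_x\,\eta(x_S).
$$
Define $a\ge0$ by
$$
a^2=E_S\|\eta\|^2=\langle\xi,E_S[v'v'^*]\xi\rangle=E_S\langle\xi,v'\eta\rangle.
$$
We must show that $a^2\le1/M_S$.

Insert the definition of $v'$ in the last expression. The codebooks are independent, so averaging over $x_S$ removes the conditioning on $X_S(m_S)$. We obtain
$$
a^2=\frac2{N_S}\cdot\frac1{N_{S^c}}\sum_{m_{S^c}}\mathbb E'\langle R\xi,\zeta\rangle,\qquad\zeta:=\sum_{m_S}h(X_S(m_S)),\tag{14}
$$
where $\mathbb E'$ denotes expectation conditioned on $X_{S^c}(m_{S^c})=x_{S^c}$. We bound the second moments of $R\xi$ and $\zeta$ for each fixed $m_{S^c}$.

For a message tuple $m'$, let $D=\{i\in S^c:m'_i\ne m_i\}$. Pairwise independence gives
$$
\mathbb E'[v_{X(m')}v_{X(m')}^*]=E_{S\cup D}[vv^*]\le\frac I{M_SM_D}.
$$
There are $N_S\prod_{i\in D}(N_i-1)$ tuples with a given $D\subset S^c$. Summing over $D$ gives $\mathbb E'G\le(N_S\kappa_{S^c}/M_S)I$. By (12),
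$$
\mathbb E'\|R\xi\|^2\le\frac{N_S\,\kappa_{S^c}}{4\kappa M_S}.\tag{15}
$$

The vector $\zeta$ depends only on the codebooks of the senders in $S$, so the conditioning does not affect it. If $m_S$ and $m'_S$ differ exactly on $D\subset S$, pairwise independence gives
$$
\mathbb E\bigl\langle h(X_S(m_S)),h(X_S(m'_S))\bigr\rangle=E_{S\setminus D}\|E_Dh\|^2.
$$
For any unit vector $\xi'$, the Cauchy–Schwarz inequality and the admissibility of $v$ give
$$
|\langle\xi',E_Dh\rangle|^2=|E_D\langle v^*\xi',\eta\rangle|^2\le\langle\xi',E_D[vv^*]\xi'\rangle\,E_D\|\eta\|^2\le\frac{E_D\|\eta\|^2}{M_D}.
$$
Hence $E_{S\setminus D}\|E_Dh\|^2\le a^2/M_D$. There are $N_S\prod_{i\in D}(N_i-1)$ ordered pairs with a given $D$, so
$$
\mathbb E'\|\zeta\|^2\le N_S\,\kappa_S\,a^2.\tag{16}
$$

Apply the Cauchy–Schwarz inequality to (14), using (15), (16) and $\kappa_S\kappa_{S^c}=\kappa$. The result is $a^2\le a/\sqrt{M_S}$, as required.

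**Step 3: iteration.** Let $v^{(0)}=v$ and $v^{(j+1)}=(v^{(j)})'$. All these families are admissible, so $\|v^{(j)}_x\|\le1$. Set
$$
u=\sum_{j\ge0}2^{-j-1}u[v^{(j)}].
$$
The condition $\sum_mu_mu_m^*\le I$ says that the block row $(u_m)_m$ has norm at most 1. It holds by (12) and the triangle inequality. By (13),
$$
\sqrt\kappa\,\Phi(u)=\sum_{j\ge0}\bigl(2^{-j}v^{(j)}-2^{-j-1}v^{(j+1)}\bigr)=v.\qquad∎
$$

**Theorem 3.** *Let $W$ be a quantum MAC with $k$ senders. For arbitrary $M$, every pairwise independent code with sizes $N$ and distribution $p$ satisfies*
$$
\overline{\mathrm{Pc}}\ge\prod_{i=1}^k\frac{M_i}{M_i+N_i-1}\;B(M|p).\tag{17}
$$
*In particular, $2^{-k}B(N|p)\le\overline{\mathrm{Pc}}\le B(N|p)$, and $2^{-k}B(N)\le\mathrm{Pc}(N)\le B(N)$.*

*Proof.* Let $T$ be an optimal $(M,p)$-test, and apply Lemma 4 to $v_x=T_x^{1/2}$. Complete $\{u_mu_m^*\}$ to a POVM $\{Y_m\}$ by adding the remainder to one outcome. Every random operator $A$ satisfies $\mathbb E[AA^*]\ge\mathbb E[A]\,\mathbb E[A]^*$. Therefore
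$$
\frac1{N_{[k]}}\sum_m\mathbb E[Y_m\mid X(m)=x]\ge\Phi(u)_x\Phi(u)_x^*=\frac{T_x}\kappa.
$$
Multiplying by $p(x)W_x$, taking the trace and summing over $x$ proves (17). For the remaining statements, take $M=N$ and use Lemma 2. ∎

This completes the proof of (4).

**Remark 1.** Equality can hold in (17) for every $k$. Let each $M_i$ be odd, let $N_i=M_i+1$ and $|\mathcal X_i|=M_i$, and let the channel output $x$ without noise. For uniform $p$, the test $T_x=|x\rangle\langle x|$ shows that $B(M|p)=1$.

Pair off the messages of each sender by a uniformly random perfect matching, and assign distinct uniformly random letters to the pairs. Two given messages are paired with probability $1/M_i$, so the code is pairwise independent. Its success probability is exactly $2^{-k}=1/\kappa$.

After deleting one message of each sender, we have $N=M$ and $\overline{\mathrm{Pc}}=\prod_i(M_i+1)/(2M_i)$, which tends to $2^{-k}$. Hence the constant $2^{-k}$ for pairwise independent codes cannot be improved.

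## 5. Corollaries of Theorems 1–3

In this section the $M_i$ are integers.

### 5.1 A Yagi–Oohama-type bound

Let $k=2$. The bounds in [2] use normalized states, and their weaker forms replace the positive part by a spectral projection. For an auxiliary quantum MAC $Q$, put
$$
\Sigma^Q=M_1E_{\{1\}}Q+M_2E_{\{2\}}Q+M_1M_2E_{\{1,2\}}Q,
$$
$$
\tilde B(M|p)=\inf_{\alpha>0,\;Q}\Bigl\{3\alpha+\mathbb E\operatorname{Tr}\bigl[W_X\{W_X>\alpha\Sigma^Q_X\}\bigr]\Bigr\}.\tag{18}
$$
Here $\{A>A'\}$ is the projection onto the strictly positive eigenspaces of $A-A'$. In the classical case, the expression in braces is the Yagi–Oohama bound with a particular choice of weights.

**Corollary 1.** *For every quantum MAC with two senders,*
$$
\mathrm{Pc}(M)\le\sup_p\tilde B(M|p)\le54\,\mathrm{Pc}(M).
$$

*Proof.* Taking $\tau^S=\alpha M_SE_SQ$ in (2) gives $B\le\tilde B$, which proves the first inequality.

Fix $p$. Let $B'$ be the infimum in (2) restricted to $\tau^S_{x_{S^c}}=\alpha_SM_S\sigma^S_{x_{S^c}}$, with numbers $\alpha_S\ge0$ and states $\sigma^S_{x_{S^c}}$. We show that $\tilde B(M|p)\le6B'$ and $B'\le9\,\mathrm{Pc}(M)$.

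Given such a $\tau$, we may assume by continuity that $A:=\sum_S\alpha_S>0$. Put $Q_x=A^{-1}\sum_S\alpha_S\sigma^S_{x_{S^c}}$ and $\alpha=2A$. Then $\alpha\Sigma^Q_x\ge2\tau_x$. Hence $\Pi=\{W_x>\alpha\Sigma_x^Q\}$ satisfies $\operatorname{Tr}[\tau_x\Pi]\le\frac12\operatorname{Tr}[W_x\Pi]$, and
$$
\operatorname{Tr}[W_x\Pi]\le2\operatorname{Tr}[(W_x-\tau_x)\Pi]\le2\operatorname{Tr}[(W_x-\tau_x)_+].
$$
Since $3\alpha=6A$, this gives $\tilde B(M|p)\le6B'$.

The restricted $\tau$'s form a convex cone, so the minimax argument for (6) applies again. It shows that $B'$ is the value of some family $0\le T_x\le I$ with
$$
\mathbb E\|E_{\{2\}}T\|\le\frac1{M_2},\qquad\mathbb E\|E_{\{1\}}T\|\le\frac1{M_1},\qquad E_{\{1,2\}}T\le\frac I{M_1M_2}.
$$
Define
$$
b_1(x_1)=\max\{1,M_2\|E_{\{2\}}T\|\},\qquad b_2(x_2)=\max\{1,M_1\|E_{\{1\}}T\|\},
$$
and let $z_i=\mathbb E\,b_i(X_i)\in[1,2]$. Put
$$
p'_i=b_ip_i/z_i,\qquad M'_i=z_iM_i,\qquad T'=T/(b_1b_2).
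$$
The $p_2'$-average of $T'$ is $E_{\{2\}}T/(z_2b_1)\le I/M_2'$, and likewise for the first sender. The full $p'$-average is $E_{\{1,2\}}T/(z_1z_2)\le I/(M_1'M_2')$. Thus $T'$ is an $(M',p')$-test, and its value under $p'$ is $B'/(z_1z_2)$. By (17),
$$
\mathrm{Pc}(M)\ge\frac{B'}{(z_1+1)(z_2+1)}\ge\frac{B'}9.\qquad∎
$$

**Remark 2.** The optimization over $Q$ is essential. The choice $Q=W$ gives the true marginals, as in Han's bound, and suffices for the $\varepsilon$-capacity region [3]. It does not give a constant factor.

Indeed, let the first sender have a noiseless binary channel with $M_1\ge4$, and let the second have one letter and $M_2=1$. Then $\mathrm{Pc}(M)=2/M_1$. Take $p_1(1)=\delta:=M_1^{-1/2}$. If $3\alpha<\delta$, the input 1 passes the test in (18) with $Q=W$, because $\alpha(2/\delta+1)<1$. The expression in braces is therefore at least $M_1^{-1/2}$ for every $\alpha$.

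### 5.2 Non-signaling codes with independent inputs

A *non-signaling code* with sizes $M$ is a family of operators $Z(x,\hat m|m)\ge0$ on $\mathcal H$ with two properties:

1. $\sum_{\hat m}Z(x,\hat m|m)=f(x|m)I$ for a conditional distribution $f$.
2. For every $S$, the sum $\sum_{x_S}Z(x,\hat m|m)$ does not depend on $m_S$.

Its success probability is $M_{[k]}^{-1}\sum_{m,x}\operatorname{Tr}[W_xZ(x,m|m)]$. We say that it has *independent inputs* if $p(x)=M_{[k]}^{-1}\sum_mf(x|m)$ is a product distribution. This is the case when each sender shares a separate box with the receiver.

General non-signaling codes can enlarge the capacity region of a MAC [13], [20]. The next corollary shows that, for fixed $k$, any gain beyond a constant factor requires correlated inputs.

**Corollary 2.** *A non-signaling code with independent inputs has success probability at most $2^k\,\mathrm{Pc}(M)$. For classical MACs with two senders, $2^k$ can be replaced by $(1-1/e)^{-2}$, and this constant is optimal.*

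*Proof.* Put $T_x=(M_{[k]}p(x))^{-1}\sum_mZ(x,m|m)$. The value of $T$ is the success probability of the code. By property 2 and then property 1,
$$
\sum_{x_S}p(x)T_x=\frac1{M_{[k]}M_S}\sum_{m'}\sum_{x_S}\ \sum_{\hat m:\,\hat m_{S^c}=m'_{S^c}}Z(x,\hat m|m')\le\frac{1}{M_S}\sum_{x_S}p(x)\,I.
$$
Since $p$ is a product, this is (5). The two bounds follow from Lemma 1 and Theorems 1 and 3.

For optimality, use the channel of Theorem 2 and the product of the boxes
$$
Z_i(x_i,\hat m_i|m_i,y_i)=\frac1{LM_i}\times\begin{cases}1\{x_i\in y_i\}&(\hat m_i=m_i),\\ 1\{x_i\notin y_i\}/(M_i-1)&(\hat m_i\ne m_i).\end{cases}
$$
The sum of $Z_i$ over $\hat m_i$ is $1/(LM_i)$, and its sum over $x_i$ is $1/M_i$. The product is therefore a non-signaling code with independent inputs, and it never fails. Now apply (11) with $N=M$ and let $M_i\to\infty$. ∎

## 6. An application to the quantum information spectrum setting

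Let $\{W^{(n)}\}$ be a sequence of two-sender quantum MACs, each with finite alphabets and finite dimension. Let $M^{(n)}$ be any sequence of code sizes. We assume no relation among the channels and no bound on the growth of their alphabets or dimensions.

**Definition 2.**
$$
\Gamma_n:=\inf_p\ \sup_{Q,\;a\in\mathbb R}\ \min\Bigl\{a,\ -\frac1n\log\mathbb E\operatorname{Tr}\bigl[W^{(n)}_X\{W^{(n)}_X>e^{-na}\Sigma^Q_X\}\bigr]\Bigr\},
$$
where $p$ ranges over product distributions and $\Sigma^Q$ is formed with $p$ and $M^{(n)}$.

At $a=0$ and $M_i^{(n)}=e^{nR_i}$, the expectation is one minus the quantity whose upper limit is called $K$ in [2]. With the shifted threshold, the same quantity determines the exponent of correct decoding.

**Theorem 4.** *For every $n$,*
$$
\Bigl|-\frac1n\log\mathrm{Pc}(M^{(n)})-\Gamma_n\Bigr|\le\frac{\log54}n.
$$
*Hence the lower and upper correct-decoding exponents are $\liminf_n\Gamma_n$ and $\limsup_n\Gamma_n$.*

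*Proof.* For $\alpha,\delta\ge0$ we have $\frac14(3\alpha+\delta)\le\max\{\alpha,\delta\}\le3\alpha+\delta$. Taking $\alpha=e^{-na}$ in (18) gives
$$
\tfrac14\sup_p\tilde B(M^{(n)}|p)\le e^{-n\Gamma_n}\le\sup_p\tilde B(M^{(n)}|p).
$$
Corollary 1 completes the proof. ∎

Similarly, Theorem 3 shows that $\mathrm{Pc}$ and $B$ have the same exponents for any sequence of quantum MACs with $k_n=o(n)$ senders. Like other information-spectrum formulas, these expressions are multi-letter.

## 7. Concluding Remarks

We have shown that the optimized fundamental inequality determines the best success probability of a finite classical-quantum MAC up to a factor depending only on the number of senders. The worst-case constant is exactly $(1-1/e)^2$ for classical MACs with two senders (Theorems 1 and 2). It is exactly $2^{-k}$ for pairwise independent random codes with $k$ senders (Theorem 3 and Remark 1).

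For optimal codes with quantum outputs, or with three or more senders, we have only located the constant between $2^{-k}$ and $(1-1/e)^k$. In the classical case, a $k$-partite version of Lemma 3 under the constraints (5) would give the upper value. We have not proved such a version.
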